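# A short proof of fast convergence for the stochastic subgradient method under interpolation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fang, Fan & Friedlander (2021) showed that stochastic subgradient descent (SSGD) converges quickly on a smooth loss composed with Lipschitz models that interpolate the data. It needs $\mathcal O(1/\epsilon)$ iterations for convex objectives and $\mathcal O(\log(1/\epsilon))$ for strongly convex ones. This note derives both of their convergence theorems from one recursion, with the same constants and for any optimal value. The proof uses no nonsmooth calculus and does not require the loss to be convex or to have a minimizer. Its only substantial estimate is a one-line scalar inequality, which is shown to be necessary as well as sufficient. Two counterexamples show that two hypotheses used silently in the original proof cannot be omitted.

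## 1 INTRODUCTION

Subgradient methods generally need order $1/\epsilon^2$ iterations on nonsmooth convex problems. Fang, Fan & Friedlander (2021), abbreviated FFF, identified a class of learning problems on which SSGD attains the faster rates of smooth optimization. Their main result is Theorem 4.3 of that paper. Their Corollary 4.4 specializes it to constant steps, and their Theorem 4.5 treats strong convexity.

FFF first establish a growth condition, using the Clarke chain rule and an inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5). They then carry out a distance computation for each theorem. Less is needed, as Table 1 summarizes. This note contributes the following.

- A proof of all three results from the definitions and Taylor's inequality in one variable, under weaker assumptions on the loss (Sections 4.1 and 4.2).
- A converse: for a nonnegative differentiable convex loss, the main theorem is equivalent to the scalar inequality used in the proof (Section 4.3).
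- Counterexamples to the main theorem as literally printed (Section 5). The statement proved here makes explicit the two hypotheses that the original proof also needs.

| | FFF | shortest combination of earlier work known to me | this note |
|---|---|---|---|
| bound on subgradients | Clarke chain rule | Clarke chain rule | definition of $\partial$ |
| bound on $\ell'$ | Nesterov's inequality | Taylor | Taylor |
| $\ell$ convex, with a minimizer | used | not used | not used |
| distance computations | two | one | one |

Table 1: Ingredients of the proofs. The middle column combines Glaeser's inequality with the recursion of Grimmer (2019) and Stich (2019).

The gain is modest. The proof is simpler than that of FFF, but compared with the middle column it saves only the chain rule. It keeps the classical squared-distance argument, and I did not find a simpler mechanism to replace it.

## 2 RELATED WORK

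### 2.1 SUBGRADIENT METHODS UNDER GROWTH CONDITIONS

The closest earlier result is Grimmer (2019, Theorem 6 of the arXiv version). It treats unbiased subgradients satisfying $\mathbb E\|g\|^2\le L_0^2+L_1(f-f^*)$, with steps $\alpha_t<2/L_1$. Once this growth condition is verified with $L_1=2L^2$ and $L_0^2=2L^2f^*$, it gives the bound of FFF. Stich (2019, Lemma 1) handles the convex and strongly convex cases through a single recursion, and I borrow that arrangement. Goujaud, Taylor & Dieuleveut (2022) obtain tight deterministic rates for convex functions with a quadratic upper bound. None of these results is invoked below.

### 2.2 SELF-BOUNDED LOSSES

The inequality $\ell'^2\le2\ell$ for nonnegative 1-smooth functions is known as Glaeser's inequality (Glaeser, 1963; see Ghisi & Gobbino, 2013). The one-line proof given below is standard. Its use for fast learning rates appears in Srebro, Sridharan & Tewari (2010), with a larger constant, and in Shalev-Shwartz & Ben-David (2014, Chapter 14). Orabona (2019, Section 4.2) observes that such self-bounding can replace differentiability.

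## 3 PROBLEM SETTING

The objective is

$$f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=\ell(h_i(w)),\qquad w\in\mathbb R^d.$$

Each $h_i:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz in the Euclidean norm, with $L>0$. The loss $\ell:\mathbb R\to[0,\infty)$ has a 1-Lipschitz derivative, so

$$\ell(s+z)-\ell(s)-\ell'(s)z=\int_0^1\big(\ell'(s+\tau z)-\ell'(s)\big)z\,d\tau\le \tfrac12z^2. \tag{3.1}$$

The average $f$ is convex, but the components $f_i$ need not be. When a minimizer exists, it is denoted by $w^*$, and $f^*=f(w^*)$. Interpolation is the case $f^*=0$.

The Clarke generalized gradient $\partial f_i(w)$ is the convex hull of all limits of gradients $\nabla f_i(x_k)$ with $x_k\to w$.

---

**Algorithm 1** SSGD with initial point $w^{(1)}$ and deterministic steps $\alpha_t\ge0$.

For $t=1,2,\dots$:

1. Draw $i\in[n]$ uniformly, independently of the past.
2. Set $w^{(t+1)}=w^{(t)}-\alpha_tg_i^{(t)}$, where $g_i^{(t)}\in\partial f_i(w^{(t)})$.

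---

The candidates $g_1^{(t)},\dots,g_n^{(t)}$ may depend on the indices drawn earlier. They are assumed to be *unbiased*: their average $\bar g^{(t)}$ is a subgradient of $f$. Thus

$$\langle \bar g^{(t)},u-w^{(t)}\rangle\le f(u)-f(w^{(t)})-\frac\mu2\|u-w^{(t)}\|^2\qquad\forall u\in\mathbb R^d, \tag{3.2}$$

where $\mu=0$ in the convex case and $\mu>0$ if $f$ is $\mu$-strongly convex.

FFF use unbiasedness in their inequality (4.7). It is automatic if every $f_i$ is convex. Section 5.2 shows that the theorems fail without it.

## 4 MAIN RESULTS

### 4.1 A ONE-STEP BOUND

Fix any $u\in\mathbb R^d$ and write

$$r_t=\mathbb E\|w^{(t)}-u\|^2,\qquad e_t=\mathbb E[f(w^{(t)})-f(u)],\qquad c_t=\alpha_t-L^2\alpha_t^2 .$$

The statements of FFF correspond to $u=w^*$.

---

**Proposition 4.1** (Recursion). *For every $t$,*

$$r_{t+1}+2c_te_t\le(1-\mu\alpha_t)\,r_t+2L^2\alpha_t^2f(u). \tag{4.1}$$

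---

*Proof.* Suppose $f_i$ is differentiable at $x$, and put $p=\ell'(h_i(x))$. As $y\to x$, we have $f_i(y)-f_i(x)=(p+o(1))(h_i(y)-h_i(x))$, so $\|\nabla f_i(x)\|\le L|p|$. By (3.1),

$$0\le\ell(h_i(x)-p)\le f_i(x)-\tfrac12p^2. \tag{4.2}$$

Hence $\|\nabla f_i(x)\|^2\le2L^2f_i(x)$. Since $f_i$ is continuous and balls are convex, $\|g\|^2\le2L^2f_i(w)$ for every $w$ and every $g\in\partial f_i(w)$. Expanding the square now gives

$$\|w^{(t)}-\alpha_tg_i^{(t)}-u\|^2\le\|w^{(t)}-u\|^2+2\alpha_t\langle g_i^{(t)},u-w^{(t)}\rangle+2L^2\alpha_t^2f_i(w^{(t)}).$$

Average over $i$, apply (3.2), and take expectations:

$$r_{t+1}\le(1-\mu\alpha_t)r_t-2\alpha_te_t+2L^2\alpha_t^2\big(e_t+f(u)\big).$$

This is (4.1). $\square$

### 4.2 CONVERGENCE RATES

---

**Theorem 4.2** (Convex objectives; FFF Theorem 4.3). *For all steps $\alpha_t\ge0$ and all $T\ge1$,*

$$2\sum_{t=1}^Tc_te_t\le\|w^{(1)}-u\|^2+2L^2f(u)\sum_{t=1}^T\alpha_t^2. \tag{4.3}$$

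*If also $\alpha_t\le1/L^2$ for all $t\in[T]$ and $\sum_{t=1}^Tc_t>0$, then*

$$\min_{t\in[T]}\mathbb E[f(w^{(t)})-f(u)]\le\frac{\|w^{(1)}-u\|^2+2L^2f(u)\sum_{t=1}^T\alpha_t^2}{2\sum_{t=1}^T(\alpha_t-L^2\alpha_t^2)}. \tag{4.4}$$

---

*Proof.* Sum (4.1) with $\mu=0$ and discard $r_{T+1}\ge0$ to get (4.3). If $\alpha_t\le1/L^2$, the weights $c_t$ are nonnegative, so $(\min_te_t)\sum_tc_t\le\sum_tc_te_t$. $\square$

FFF print (4.4) without the condition $\alpha_t\le1/L^2$, but their last step also needs nonnegative weights. Section 5.1 shows that (4.4) can fail otherwise. For constant steps, the condition already follows from $\sum_tc_t>0$.

Substituting $\alpha_t=1/(2L^2)$ and $u=w^*$ gives the next result.

---

**Corollary 4.3** (Constant steps; FFF Corollary 4.4). *If $\alpha_t=1/(2L^2)$ for all $t$, then*

$$\min_{t\in[T]}\mathbb E[f(w^{(t)})-f^*]\le\frac{2L^2}{T}\|w^{(1)}-w^*\|^2+f^*.$$

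---

**Theorem 4.4** (Strongly convex objectives; FFF Theorem 4.5). *If $\mu>0$ and $\alpha_t=1/L^2$ for all $t$, then*

$$\mathbb E\|w^{(T)}-u\|^2\le\Big(1-\frac\mu{L^2}\Big)^{T-1}\|w^{(1)}-u\|^2+\frac2\mu f(u).$$

---

*Proof.* Put $\rho=1-\mu/L^2$ and $b=2f(u)/\mu\ge0$. As $\|x\|\to\infty$, (3.2) and (3.1) give

$$\tfrac\mu2\|x\|^2-\mathcal O(\|x\|)\le f(x)\le\tfrac{L^2}2\|x\|^2+\mathcal O(\|x\|),$$

so $\rho\ge0$. Since $c_t=0$, (4.1) reads $r_{t+1}-b\le\rho(r_t-b)$. Therefore $r_T-b\le\rho^{T-1}(r_1-b)\le\rho^{T-1}r_1$. $\square$

With $u=w^*$ and $f^*=0$, these are the $\mathcal O(1/\epsilon)$ and $\mathcal O(\log(1/\epsilon))$ rates. Neither $\ell$ nor $f$ needs a minimizer in Theorem 4.2. It therefore covers the logistic loss, which cannot be normalized to satisfy FFF's assumption $\ell(0)=\min\ell=0$.

The convergence proofs are now complete. The remaining results examine what can be removed from them.

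### 4.3 THE SCALAR INEQUALITY IS NECESSARY

Smoothness of the loss enters Theorem 4.2 only through (4.2), which says that $\ell'^2\le2\ell$. The theorem in turn implies this inequality, with its exact constant.

---

**Proposition 4.5** (Converse). *Let $\ell:\mathbb R\to[0,\infty)$ be convex and differentiable, with no Lipschitz assumption on $\ell'$, and let $L=1$. The following are equivalent.*

1. *$\ell'(s)^2\le2\ell(s)$ for all $s\in\mathbb R$.*
2. *The bound (4.4), with $u=w^*$, holds for every instance with loss $\ell$ that has a minimizer and meets the other hypotheses of Theorem 4.2.*

---

*Proof.* If (1) holds, use it in place of (4.2). The proofs of Proposition 4.1 and Theorem 4.2 are otherwise unchanged.

Assume (2), fix $s$, and put $p=\ell'(s)$. There is nothing to prove if $p=0$. By reflecting $\ell$ and the models if necessary, assume $p>0$.

Take $n=d=1$ and $h(w)=s+|w|$. Since $\ell$ is convex and increasing on $[s,\infty)$, the objective $f$ is convex, with $w^*=0$ and $f^*=\ell(s)$. For $0<a<p/2$, start at $w^{(1)}=a$ with the constant step

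$$\alpha=\frac{2a}{\ell'(s+a)}\le\frac{2a}p<1.$$

The iterates alternate between $a$ and $-a$. Convexity of $\ell$ and the limit $T\to\infty$ in (4.4) give

$$pa\le\ell(s+a)-\ell(s)\le\frac{\alpha}{1-\alpha}\,\ell(s)\le\frac{2a}{p-2a}\,\ell(s).$$

Thus $p(p-2a)\le2\ell(s)$. Let $a\to0$. $\square$

## 5 COUNTEREXAMPLES

Both examples have $d=1$, $\ell(s)=s^2/2$, $w^{(1)}=1$, $w^*=0$ and $f^*=0$. Both satisfy every printed hypothesis of FFF Theorem 4.3.

### 5.1 ONE LONG STEP

Let $n=1$ and $h(w)=\max\{w,-w/20\}$, so $L=1$. The objective is $w^2/2$ for $w\ge0$ and $w^2/800$ for $w<0$, which is convex and differentiable. Take $T=401$, $\alpha_1=7$, and $\alpha_t=1/2$ for $t\ge2$. Then $\sum_tc_t=-42+100=58>0$, and the right side of (4.4) equals $1/116$.

However, $f(w^{(1)})=1/2$ and $w^{(2)}=-6$. For $2\le t\le401$, Bernoulli's inequality gives

$$w^{(t)}=-6\Big(1-\frac1{800}\Big)^{t-2}<-3.$$

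Hence $\min_{t\in[T]}f(w^{(t)})>9/800>1/116$. Positivity of $\sum_tc_t$ alone does not imply (4.4).

### 5.2 A BIASED CHOICE OF SUBGRADIENTS

Sampled Clarke gradients are known to create spurious stationary points (Bianchi, Hachem & Schechtman, 2020, Section 5.2). The same can happen in the present setting. Let $n=2$ and

$$\varphi(w)=\max\{0,\tfrac14-|w-1|\},\qquad h_{1,2}(w)=\sqrt{w^2\pm2\varphi(w)}.$$

Outside $[3/4,5/4]$, both models equal $|w|$. On that interval the radicands are Lipschitz and at least $1/16$. Both models are therefore $L$-Lipschitz for some finite $L$.

Here $f_{1,2}(w)=w^2/2\pm\varphi(w)$, so $f(w)=w^2/2$ is strongly convex. But $\partial f_1(1)=\partial f_2(1)=[0,2]$. Choosing $g_1^{(t)}=g_2^{(t)}=0$ keeps every iterate at $1$, while the bounds in Corollary 4.3 and Theorem 4.4 tend to zero.

## 6 CONCLUSION AND DISCUSSION

Both convergence theorems of FFF follow from one evaluation of a nonnegative loss, in (4.2), and one expansion of a square. Convexity of the loss, attainment of its infimum, Nesterov's inequality and the Clarke chain rule are all unnecessary. The step restriction and unbiasedness cannot be dropped.

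Proposition 4.5 shows that, among differentiable convex losses, no condition weaker than $\ell'^2\le2\ell$ yields the theorem. This limits how far the assumptions on the loss can be reduced, though it does not rule out a different and shorter proof. The oracle lower bounds of FFF are separate results and are not revisited here.
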